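\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Cs}{C_{\mathrm{st}}}
\newcommand{\Qs}{Q_{\mathrm{st}}}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}

\title{Pauli Relay Channels With Limited Entanglement:\\ Capacities and the Limits of Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a memoryless qubit Pauli channel with a relay that observes the errors and sends $R_0$ bits per use to the receiver, while the sender and the receiver share $E$ ebits per use. We find the highest rate of stabilizer codes in closed form: for classical messages over every such channel, and for quantum messages over every entanglement-breaking one. It follows that stabilizer codes with limited entanglement do not achieve capacity on the qubit depolarizing channel. The gap appears at every depolarizing probability $0<q<1$ for classical messages, and at every $\frac23\le q<1$ for quantum messages. For unrestricted codes, we obtain a single-letter formula for the classical capacity of the dephasing relay channel. We also show that an antidegradable Pauli channel has quantum capacity $R_0+E$ whenever $R_0+2E$ is at most its unassisted classical capacity. Finally, in prime dimension $d$, we give a Pauli channel on which unassisted stabilizer codes have rate zero, while the quantum capacity is at least $\frac12\log d-\frac92$. This is extremal up to the additive constant.
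\end{abstract}

\section{Introduction}
Teleportation and superdense coding require only Bell pairs, Clifford gates, and Pauli measurements. The same ingredients give the stabilizer codes \cite{Gottesman} and their entanglement-assisted versions \cite{Bowen,BDH}, which are the standard protection against Pauli noise. When the noise and the shared resource are both described by the Pauli group, one may expect these codes to be optimal.

In a primitive relay channel \cite{Kim}, a helper reaches the destination over a separate link of limited rate. The case of a helper that observes the channel state goes back to Ahlswede and Han \cite{AH}, and was solved for modulo-additive noise in \cite{ARY}. Quantum channels with unlimited classical help from the environment were studied in \cite{GW,SVW}. Ilin and Pereg \cite{IP} recently introduced a rate-limited relay that observes the Pauli errors. They determined the quantum capacity for dephasing noise without entanglement, and the classical capacity for independent flips and for depolarizing noise with unlimited entanglement. In each case a relay bit adds one unit of rate, up to the noiseless limit. They asked how much such help can achieve for more general noise.

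We study their channel with arbitrary Pauli noise and an arbitrary entanglement rate. Here the choice of code matters. Hamada \cite{Hamada} expressed the best unassisted stabilizer rate as a regularized coherent information, and Tomamichel \cite{Tomamichel} proved a strong converse within this class of codes. See \cite{CSScap} for single-letter results on particular channels. Non-stabilizer inputs have been found that outperform the previously known stabilizer constructions on the qubit depolarizing channel \cite{Agarwal}. To prove a gap, however, one needs a bound on all stabilizer codes, of every length and however degenerate.

Our main contribution is a pair of sharp bounds of this kind (Lemmas~\ref{L1} and \ref{L2}). They show that stabilizer codes do no better than time sharing among four elementary protocols. This holds for all qubit Pauli noise when the message is classical, and for entanglement-breaking noise when it is quantum. It is known that partially entangled inputs can improve on time sharing \cite{Shor,HW,BHTW}. Our bounds show that this improvement cannot be obtained with any stabilizer encoder, whatever the relay and the decoder do. In particular, entanglement-assisted stabilizer codes fall short of capacity for independent single-qubit depolarizing noise, with or without a relay.

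We also determine the unrestricted capacities in several regimes that are not covered by \cite{IP}. Two questions remain open. One is the unrestricted quantum capacity of the depolarizing relay channel at intermediate rates. The other is whether the gap for single-qubit noise persists without any entanglement.

Section~\ref{S2} states the model and the results. Section~\ref{S3} gives the coding schemes, and Section~\ref{S4} proves the converse bounds. Section~\ref{S5} discusses what remains.

\section{Main Results}\label{S2}
Logarithms are to base $2$, and $h_2$ is the binary entropy. We use the standard notation for quantum entropy and mutual information \cite{Wilde}.

\subsection{Model}
The channel $\mathcal N_{A\to B}$ applies $\mathsf X^K\mathsf Z^L$, where the error $S=(K,L)\in\FF_2^2$ has law $p$. The errors in $n$ uses are independent. The relay observes $S^n$ and sends Bob a message $M$ of at most $nR_0$ bits. Alice and Bob share at most $nE$ Bell pairs, and Bob's halves are denoted by $T$. The classical and quantum capacities, with vanishing error, are $C(R_0,E)$ and $Q(R_0,E)$. A quantum message is taken to be maximally entangled with a reference $R$.

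An encoder is a \emph{stabilizer encoder} if the state that it produces is a mixture of pure stabilizer states. This refers to the state of $A^nT$ for each classical message, or to the state of $RA^nT$ for a quantum message. The definition covers ordinary and entanglement-assisted stabilizer codes. More generally, it covers all circuits of Clifford gates, stabilizer ancillas, and Pauli measurements, under arbitrary classical control. The relay and the decoder are unrestricted. We write $\Cs$ and $\Qs$ for the capacities with stabilizer encoders. All four capacities are nondecreasing in $(R_0,E)$, and concave by time sharing.

Clifford gates before and after the channel can permute the four errors arbitrarily. We thus assume that the identity, $\mathsf Z$, $\mathsf X$, and $\mathsf{XZ}$ have probabilities $p_1\ge p_2\ge p_3\ge p_4$, respectively. Let $\alpha_k=\Pr(L=1|K=k)$, and define
\begin{equation}
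H_p=H(S),\qquad h=H(K),\qquad
\kappa=1+h-H_p=\EE[1-h_2(\alpha_K)],\qquad
\eta=\EE[(1-2\alpha_K)^2].
\end{equation}
The minimum output entropy of $\mathcal N$ is $h$. Without a relay, the classical capacity is $1-h$ \cite{King}, and unlimited entanglement raises it to $2-H_p$ \cite{BSST}.

We call $p$ \emph{generic} if $p_1>p_2>0$ or $p_3>p_4>0$. Then $\eta>\kappa$, because $h_2(\alpha)\ge4\alpha(1-\alpha)$, with equality only at $0$, $\frac12$, and $1$. Dephasing with probability $0<q_{\mathsf Z}<\frac12$ is generic. So is depolarizing noise, $p=(1-\frac{3q}4,\frac q4,\frac q4,\frac q4)$, for $0<q<1$.

\subsection{Superdense Coding With Limited Entanglement}
\begin{theorem}\label{T1}
For every qubit Pauli channel, $R_0\ge0$, and $0\le E\le1$,
\begin{equation}\label{Cst}
\Cs(R_0,E)=\min\{1+E,\ 1-h+\kappa E+R_0\}.
\end{equation}
If $p$ is generic, then in this range $C(R_0,E)>\Cs(R_0,E)$ if and only if
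\[
0<E<1\quad\text{and}\quad R_0<h+(H_p-h)E .
\]
\end{theorem}
At $E=1$ we recover the entanglement-assisted formulas of \cite{IP}. For generic noise and $0<E<1$, stabilizer codes are optimal only when the relay is fast enough for them to reach the noiseless rate.

For dephasing noise we can also find the unrestricted capacity. Let
\begin{equation}
g(\varepsilon,\alpha)=h_2\Big(\tfrac12-\tfrac12\sqrt{1-16\,\varepsilon(1-\varepsilon)\,\alpha(1-\alpha)}\Big).
\end{equation}
This is the entropy of a mixture, with weights $1-\alpha$ and $\alpha$, of two unit vectors with inner product $1-2\varepsilon$.

\begin{theorem}\label{T2}
For the dephasing relay channel, where $K=0$ and $L\sim\mathrm{Bernoulli}(q_{\mathsf Z})$,
\begin{equation}\label{Cdeph}
C(R_0,E)=1+\sup\ \EE\big[h_2(\varepsilon_U)-g(\varepsilon_U,\alpha_{UV})\big],
\qquad \alpha_{uv}=\Pr(L=1|U=u,V=v).
\end{equation}
The supremum is over finite random variables $U,V$ and numbers $\varepsilon_u\in[0,1]$ such that $U$ is independent of $L$, $\EE\,h_2(\varepsilon_U)\le E$, and $I(L;V|U)\le R_0$.
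\end{theorem}
The case $R_0=0$ is known \cite{HW,BHTW}.

\subsection{Teleportation With Both Corrections Relayed}
A qubit Pauli channel is entanglement breaking exactly when $p_1\le\frac12$. The depolarizing channel is entanglement breaking for $q\ge\frac23$, and antidegradable for $q\ge\frac13$ \cite{Bruss}.

\begin{theorem}\label{T3}
Let $s=R_0+2E$.
\begin{enumerate}
\item[(a)] If $\mathcal N$ is antidegradable and $s\le1-h$, then $Q=\Qs=R_0+E$. If $p_1<\frac12$ and $p_4>0$, this range is exact: $Q<R_0+E$ for $s>1-h$.
\item[(b)] For every $p$, if $s\ge H_p$, then $Q=\Qs=\min\{1,\frac12(2-H_p+R_0)\}$.
\item[(c)] If $p_1\le\frac12$, $H_p>1$, and $1-h\le s\le H_p$, then
\begin{equation}\label{Qst}
\Qs(R_0,E)=R_0+E-\frac{H_p-1}{H_p-1+h}\,(s-1+h).
\end{equation}
\item[(d)] If $p_1\le\frac12$, $H_p>1$, and $\eta h>\kappa$, then $Q>\Qs$ whenever $E>0$ and $1-h<s<H_p$. These hypotheses hold for every depolarizing channel with $\frac23\le q<1$.
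\end{enumerate}
\end{theorem}
The only entanglement-breaking law with $H_p\le1$ is $(\frac12,\frac12,0,0)$, for which (a) and (b) cover all rates. Hence (a)--(c) determine $\Qs$ for all entanglement-breaking qubit Pauli noise.

Part (a) is of interest already at $E=0$. Uniform errors, as in ordinary teleportation, cost two relay bits per qubit. For any other antidegradable error law, the cost is exactly one bit per qubit up to the positive rate $1-h$.

\subsection{The Largest Possible Gap}
For a qudit of prime dimension $d$, the errors are $\mathsf X^k\mathsf Z^\ell$ with $(k,\ell)\in\FF_d^2$, and stabilizer encoders are defined with qudit stabilizer states. Rates are still measured in bits, ebits, and qubits. Here no entanglement is needed for a gap.

\begin{theorem}\label{T4}
For every prime $d$, there is a single-qudit Pauli channel with
\[
\Qs(R_0,E)\le R_0+E\ \text{ for all }R_0,E\ge0,
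\qquad\text{and}\qquad Q(0,0)\ge\tfrac12\log d-\tfrac92 .
\]
Every single-qudit Pauli channel with $\Qs(0,0)=0$ has $Q(0,0)\le\frac12\log d$.
\end{theorem}

\section{Achievability Proof}\label{S3}
Below, a positive resource rate may be exceeded by an arbitrarily small amount. The excess is removed by leaving a small fraction of the channel uses idle.

\subsection{Stabilizer Codes for Classical Messages}
The following triples $(R_0,E;\text{rate})$ are achievable:
\[
(0,0;1-h),\qquad(h,0;1),\qquad(0,1;2-H_p),\qquad(H_p,1;2).
\]
The first two use computational basis states, and the last two use superdense coding. In the first and third, Alice uses a classical channel code. In the second and fourth, the relay compresses $K^n$ and $S^n$, respectively, without loss.

All four triples lie on the plane $1-h+\kappa E+R_0$. Time sharing attains this plane on the polygon
\begin{equation}\label{poly}
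0\le E\le1,\qquad0\le R_0\le h+(H_p-h)E .
\end{equation}
At the largest $R_0$ in \eqref{poly}, the plane equals $1+E$. This proves achievability in \eqref{Cst}.

\subsection{Stabilizer Codes for Quantum Messages}
Again there are four protocols.

\subsubsection{The triple $(1-h,0;1-h)$}
Take a binary linear code of dimension $m$ and rate close to $1-h$ that corrects $K^n$ with high probability. Let $D$ be its $m\times n$ generator matrix. Alice applies the Clifford encoding $\ket u\mapsto\ket{uD}$. The channel turns $\ket{uD}$ into
\[
(-1)^{u\cdot DL^n}\ket{uD+K^n}.
\]
The relay sends the $m$ bits $DL^n$. Bob measures the syndrome, corrects $K^n$, inverts the encoding, and cancels the phase. This is a coded form of one-bit teleportation \cite{ZLC}.

\subsubsection{The triple $(0,\frac{1-h}2;\frac{1-h}2)$}
Alice teleports her message and sends the outcomes with a classical code of rate close to $1-h$.

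\subsubsection{The triple $(0,\frac{H_p}2;1-\frac{H_p}2)$}
This is entanglement-assisted hashing \cite{Bowen,BDH}. Alice applies a random Clifford unitary to $n-e$ message qubits and her halves of $e$ Bell pairs. Bob inverts it and measures those pairs in the Bell basis. Two distinct errors give the same outcome with probability at most $2^{-2e}$. Hence Bob identifies a typical error if $2e\ge n(H_p+\delta)$, and a good unitary can be fixed.

\subsubsection{The triple $(H_p,0;1)$}
The relay compresses $S^n$ without loss.

Time sharing among the first two protocols and idle uses gives the rate in Theorem~\ref{T3}(a). The last two give the rate in (b). For (c), put
\begin{equation}\label{nu}
\nu=\frac{\kappa}{H_p-1}\ge0,\qquad\text{so that}\qquad(1+\nu)(H_p-1)=h .
\end{equation}
Then \eqref{Qst} is the plane
\begin{equation}\label{plane}
(2+\nu)Q=1-h+(1+\nu)R_0+\nu E .
\end{equation}
All four triples satisfy \eqref{plane}, and their resource pairs are the vertices of the region $1-h\le s\le H_p$. Thus \eqref{Qst} is achievable.

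\subsection{Partially Entangled Inputs}\label{shape}
We use two known coding theorems. Consider an ensemble of pure states on $FA$, labeled by a classical variable $X$, and send $A$ through a memoryless channel.
\begin{itemize}
\item The classical rate $I(XF;B)$ is achievable with $H(F|X)$ ebits per use \cite{Shor}.
\item One can simultaneously send $I(X;B)$ bits and $\frac12I(F;B|X)$ qubits with $\frac12I(F;B|X)+H(F|BX)$ ebits per use \cite{HW}. Spending the bits on teleportation gives the quantum rate $\frac12I(XF;B)$ with $\frac12I(XF;B)+H(F|BX)$ ebits.
\end{itemize}
Take $\sqrt{1-\varepsilon}\ket{00}+\sqrt\varepsilon\ket{11}$ and its image under a bit flip of $A$, with equal probabilities. Then $H(B)=1$ and $H(F|X)=h_2(\varepsilon)$. Given $X$, the two values of $K$ lead to orthogonal subspaces of $FB$. Hence $H(FB|X)=h+\EE\,g(\varepsilon,\alpha_K)$. Since $H(B|X)\ge h$, we obtain
\begin{equation}\label{Gamma}
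I(XF;B)=1-h+\Gamma(\varepsilon),\qquad H(F|BX)\le h_2(\varepsilon)-\Gamma(\varepsilon),
\end{equation}
where $\Gamma(\varepsilon)=h_2(\varepsilon)-\EE\,g(\varepsilon,\alpha_K)$. As $\varepsilon\to0$, the argument of $h_2$ in the definition of $g(\varepsilon,\alpha)$ is $4\alpha(1-\alpha)\varepsilon+O(\varepsilon^2)$. Therefore,
\begin{equation}\label{slope}
\Gamma(\varepsilon)/h_2(\varepsilon)\to\eta .
\end{equation}

\subsubsection{The gap in Theorem~\ref{T1}}
For generic $p$ we have $\eta>\kappa$. By \eqref{Gamma} and \eqref{slope}, $C$ strictly exceeds the plane $1-h+\kappa E+R_0$ at $w=(0,h_2(\varepsilon))$, for small $\varepsilon>0$. The difference between $C$ and the plane is concave and nonnegative on \eqref{poly}. Every point with $0<E<1$ and $R_0<h+(H_p-h)E$ is a convex combination of $w$, with positive weight, and a point of \eqref{poly}. The difference is therefore positive there.

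\subsubsection{The gap in Theorem~\ref{T3}}
The rate $Q_\varepsilon=\frac12(1-h+\Gamma(\varepsilon))$ is achievable with $R_0=0$ and $E_\varepsilon=Q_\varepsilon+H(F|BX)$. By \eqref{Gamma},
\[
(2+\nu)Q_\varepsilon-(1-h)-\nu E_\varepsilon\ \ge\ (1+\nu)\Gamma(\varepsilon)-\nu h_2(\varepsilon).
\]
The right-hand side is positive for small $\varepsilon$, since $\eta>\kappa/h=\nu/(1+\nu)$. The channel breaks entanglement, so $H(F|BX)\ge0$. Thus $2E_\varepsilon$ tends to $1-h$ from above, and $(0,E_\varepsilon)$ lies in the region of part (c). The same concavity argument extends the strict inequality to all points with $E>0$ and $1-h<s<H_p$.

For depolarizing noise with $\frac23\le q<1$, we have $\alpha_1=\frac12$ and $\frac14\le\alpha_0<\frac12$. The ratio $(1-h_2(\alpha))/(1-2\alpha)^2$ is a power series in $(1-2\alpha)^2$ with positive coefficients. Hence
\[
\kappa/\eta\le4\big(1-h_2(\tfrac14)\big)<0.76<h_2(\tfrac13)\le h ,
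\]
as required.

\subsubsection{The rate in Theorem~\ref{T2}}
We time-share over $U$. For each $u$, the relay uses $I(L;V|U=u)$ bits per use, and randomness shared with Bob, to simulate the memoryless channel from $L$ to $V$ at Bob's end. The total variation error vanishes \cite{BSST,Cuff}. Alice then faces a memoryless channel $A\to BV$. The first coding theorem above, with parameter $\varepsilon_u$, gives the rate
\[
1+h_2(\varepsilon_u)-\EE[g(\varepsilon_u,\alpha_{uV})|U=u].
\]
Finally, we fix the shared randomness to a value with small average error.

\subsection{The Qudit Channel}\label{qudit}
Let $b$ be the largest power of two with $2b^2\le d$, so that $\log b>\frac12\log d-\frac32$. Let $\varphi$ be the uniform superposition of $\ket0,\dots,\ket{b-1}$, and write $W_{(k,\ell)}=\mathsf X^k\mathsf Z^\ell$.

The operators $d^{-1/2}W_u\ket\varphi\bra\varphi W_u^\dagger$, $u\in\FF_d^2$, are rank-one Kraus operators of an entanglement-breaking channel $\mathcal N_0$. Expand $\ket\varphi\bra\varphi$ in the Pauli basis. The cross terms cancel in the sum over $u$, so $\mathcal N_0$ is the Pauli channel with law
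\[
p_0(k,\ell)=\tfrac1d\,|\bra\varphi W_{(k,\ell)}\ket\varphi|^2 .
\]
The channel of Theorem~\ref{T4} has the error $(bK,L)$, where $(K,L)\sim p_0$.

Restrict its input to the span of $\ket0,\dots,\ket{b-1}$. Since $|K|<b$ and $b(2b-1)<d$, the possible shifts $bK$ move this space to mutually orthogonal spaces. Bob measures the shift and undoes it. The remaining noise multiplies $\ket j\bra{j'}$ by
\[
\EE\,e^{2\pi iL\Delta/d}=\Big(\sum_x\varphi(x)\varphi(x+\Delta)\Big)^2=\Big(1-\frac{|\Delta|}b\Big)^2,\qquad\Delta=j-j'.
\]
For the maximally mixed input, the coherent information is thus $\log b-H(\gamma)$, where $\gamma_{jj'}=\frac1b(1-|j-j'|/b)^2$.

To bound $H(\gamma)$, let $\Pi_t$ project onto the vectors that are constant on each of $2^t$ consecutive blocks of equal length, for $0\le t\le\log b$. Within a block, the mean of $|j-j'|$ is at most a third of the block length. Hence $\mathrm{Tr}(\Pi_t\gamma)\ge1-\frac23\,2^{-t}$. Measure $\gamma$ with the projectors $\Pi_0,\Pi_1-\Pi_0,\dots$, and call the outcome $N$. Outcome $t\ge1$ has rank $2^{t-1}$, and $\Pr(N>t)\le\frac23\,2^{-t}$. A unary code shows that $H(N)\le1+\EE N$. Therefore,
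\[
H(\gamma)\le H(N)+\EE(N-1)^+\le\tfrac73+\tfrac23=3 .
\]
By the quantum coding theorem \cite{Wilde}, $Q(0,0)\ge\log b-3\ge\frac12\log d-\frac92$.

\section{Converse Proof}\label{S4}
\subsection{Two Entropy Inequalities}
Let $\psi$ be a pure stabilizer state on $FA^n$. Let $G\subseteq\FF_2^{2n}$ label the Pauli operators on $A^n$ that fix $\psi$ up to a phase. This subspace is isotropic for the symplectic form $\langle\cdot,\cdot\rangle$. Two errors take $\psi$ to the same state if they differ by an element of $G$, and to orthogonal states otherwise. Hence,
\begin{equation}\label{dict}
H(F)=n-\dim G,\qquad H(FB^n)=f(G):=H(S^n\bmod G).
\end{equation}
The first lemma says that each generator of $G$ removes at most $H_p-h$ bits from the error entropy. A single-qubit generator $\mathsf Z$ removes exactly that much.

\begin{lemma}\label{L1}
For every $p$ and every isotropic $G$, we have $f(G)\ge nH_p-(H_p-h)\dim G$. Equivalently, every pure stabilizer input satisfies
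\begin{equation}\label{I1}
H(B^n|F)+\kappa H(F)\ge nh .
\end{equation}
\end{lemma}
\begin{proof}
The equivalence follows from \eqref{dict}. We use induction on $n$, the case $n=0$ being trivial. Write $S^n=(S_1,S')$ and $G_0=\{v:(0,v)\in G\}$. Let $r$ be the dimension of the projection of $G$ onto the first qubit. Then $G_0$ is isotropic, of dimension $\dim G-r$.

If $r=0$, then $f(G)=H_p+f(G_0)$, and we are done. Otherwise, it suffices to find an isotropic $G'$ on $n-1$ qubits with
\[
\dim G'=\dim G-1\qquad\text{and}\qquad f(G)\ge h+f(G').
\]

Suppose that $r=1$, and take $(P,v)\in G$ with $P\ne0$. Write $S_1=\beta P+\beta'P'$ in a basis $P,P'$. The coset of $S^n$ is equivalent to the pair $(\beta',\,S'+\beta v\bmod G_0)$. Every nonzero linear function of $S_1$ has entropy at least $h$. Conditioning the second entry on $S_1$ thus gives $f(G)\ge h+f(G_0)$.

Suppose that $r=2$. Choose a linear map $P\mapsto v_P$ with $(P,v_P)\in G$ for all $P\in\FF_2^2$. By isotropy, $v_P\perp G_0$ and $\langle v_P,v_{P'}\rangle=\langle P,P'\rangle$. It follows that $v_P\notin G_0$ for $P\neq0$. For each such $P$, the space $G_P=G_0+\{0,v_P\}$ is isotropic, of dimension $\dim G-1$.

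Choose coordinates $(U,\Omega)$ for $S'\bmod G_0$, with $U\in\FF_2^2$, such that adding $v_P$ adds $P$ to $U$ and leaves $\Omega$ fixed. Since $S^n\equiv(0,S'+v_{S_1})$ modulo $G$,
\[
f(G)=H(\Omega)+H(U+S_1|\Omega),\qquad f(G_P)=H(\Omega)+H(U\bmod P|\Omega).
\]
Put $a=p_3+p_4$. The vector $(1-a,a,0,0)$ majorizes $p$. By Birkhoff's theorem, $p$ is a mixture of laws that put the weights $1-a$ and $a$ on a pair $\{u,u+P\}$. If an independent error $\tilde S$ has one of these laws, then
\[
H(U+\tilde S|\Omega)=H(U\bmod P|\Omega)+H(U+\tilde S\,|\,\Omega,\,U\bmod P)\ge H(U\bmod P|\Omega)+h .
\]
The last step conditions on all of $U$. Concavity of entropy now gives $f(G)\ge h+\min_{P\ne0}f(G_P)$.
\end{proof}
The decomposition into dephasing laws in the last case is in the spirit of King's additivity proof \cite{King}. The next proof measures one input at a time, as in the treatment of entanglement-breaking channels in \cite{ShorEB}.

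\begin{lemma}\label{L2}
The inequality
\begin{equation}\label{I2}
H(B^n|F)+\nu H(F|B^n)\ge nh
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] The input is a pure stabilizer state, $p_1\le\frac12$, $H_p>1$, and $\nu$ is given by \eqref{nu}.
\item[(ii)] The input is any pure state, and $\nu=\tau/(1-\tau)$, where $\max\{4p_1-1,\,1-4p_4\}<\tau<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A law with $p_1\le\frac12$ is majorized by $(\frac12,\frac12,0,0)$, so it is a mixture of uniform laws on pairs. Its channel can therefore be implemented by measuring a randomly chosen Pauli observable and then preparing a state. Let $X$ record the observable and the outcome for $A_1$, and let $\psi_X$ be the remaining pure state on $FA_2\cdots A_n$.

Denote the left-hand side of \eqref{I2} by $\Phi(\psi)$, and write $B'=B_2\cdots B_n$. Then
\begin{equation}\label{step}
\Phi(\psi)-\EE\,\Phi(\psi_X)=\big[H(B_1B'|F)-H(B'|FX)\big]+\nu\big[I(X;F|B')-I(B_1;F|B')\big].
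\end{equation}
We use induction on $n$. For $n=0$, the state of $F$ is pure and $\Phi=0$.

(i) Consider the stabilizers of $\psi$ that are supported on $FA_1$. Suppose first that their factors on $A_1$ generate all Pauli operators. Then $A_1$ forms a Bell pair with a qubit subsystem of $F$, and the rest is in a pure stabilizer state. The pair contributes $(1+\nu)(H_p-1)=h$ to $\Phi$, and induction applies to the rest.

Otherwise, the state of $FA_1$ commutes with a Pauli observable on $A_1$, and is thus separable. By concavity of conditional entropy, $H(B_1|F)\ge h$. Since $B_1$ is prepared from $X$, data processing shows that the second bracket in \eqref{step} is nonnegative. It also shows that the first bracket, which equals
\[
H(B_1|F)+H(B'|FB_1)-H(B'|FX),
\]
is at least $h$. Each $\psi_X$ is a stabilizer state, so induction applies.

(ii) Write $p=\tau p'+(1-\tau)(\frac14,\frac14,\frac14,\frac14)$. By the choice of $\tau$, the vector $p'$ is a law with entries at most $\frac12$. Let $X$ be the measurement record for $p'$. Now $B_1$ is prepared from $X$ with probability $\tau$, and is maximally mixed otherwise. Revealing which case occurred gives $I(B_1;F|B')\le\tau I(X;F|B')$. The second term in \eqref{step} is thus at least $I(B_1;F|B')$. The first term satisfies
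\[
H(B_1|FB')+I(X;B'|F)\ \ge\ H(B_1|B')-I(B_1;F|B').
\]
The state of $A_1B'$ is separable, so $H(B_1|B')\ge h$. Hence \eqref{step} is at least $h$, and induction applies.
\end{proof}

\subsection{Sending Classical Information}
Consider reliable codes of rate $r$, with a uniform message $J_0$. Let $J$ consist of $J_0$ and a label that decomposes the encoded state of $A^nT$ into pure states. For a stabilizer encoder, we choose these to be stabilizer states. Since $TM$ is independent of $J_0$, Fano's inequality gives
\begin{align}
nr-o(n)&\le I(J_0;B^n|TM)\le n-H(B^n|TMJ),\label{F1}\\
nr-o(n)&\le I(J_0;B^n|T)+nR_0\le n-H(B^n|TJ)+nR_0 .\label{F2}
\end{align}

\subsubsection{Theorem~\ref{T1}}
As $M$ and $J$ are classical, $-H(B^n|TMJ)\le\log\dim T\le nE$. So \eqref{F1} gives $r\le1+E$ for all codes. For stabilizer encoders, \eqref{I1} gives $H(B^n|TJ)\ge nh-\kappa nE$. Together with \eqref{F2}, this proves \eqref{Cst}.

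For unrestricted codes, $I(J_0;B^n|T)$ is at most $n(1-h)$ if $E=0$ \cite{King}, and is always at most $n(2-H_p)$ \cite{BSST}. Thus $C=\Cs$ when $E=0$, when $E=1$, and when $\Cs=1+E$. The other points were treated in Section~\ref{shape}.

\subsubsection{Theorem~\ref{T2}}
Let $X^n$ be the outcome of measuring $B^n$ in the computational basis. Given $J$, its law is the diagonal of the state of $A^n$, whatever the errors. Thus $(J,X^n)$ is independent of $(L^n,M)$. Put
\[
U_i=(J,X^{i-1}),\quad V_i=(M,L_{i+1}^n),\quad\varepsilon_i=\Pr(X_i=1|U_i),\quad\beta_i=\Pr(L_i=1|V_i).
\]
The state of $TB^n$ is pure given $(J,L^n)$. Therefore,
\begin{equation}
H(TB^n|JM)=I(L^n;TB^n|JM)=\sum_iI(L_i;TB^n|JV_i)\ge\sum_i\EE\,g(\varepsilon_i,\beta_i)=:n\bar g .
\end{equation}
To see the inequality, measure $B^{i-1}$ in the computational basis and undo the known errors $L_{i+1}^n$. After the measurement, $L^{i-1}$ affects only a global phase. The two values of $L_i$ then give pure states with inner product $1-2\varepsilon_i$.

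Set $\bar e=\frac1nH(X^n|J)=\frac1n\sum_i\EE\,h_2(\varepsilon_i)$. By purity, $H(T|J)=H(A^n|J)\le n\min\{E,\bar e\}$. Hence \eqref{F1} gives
\[
r-o(1)\le1+\min\{E,\bar e\}-\bar g .
\]
Take $U=(i,U_i)$ and $V=V_i$, with $i$ uniform. Then $U$ is independent of $L=L_i$, and $I(L;V|U)=\frac1nI(L^n;M)\le R_0$. If $\bar e\le E$, this choice is feasible in \eqref{Cdeph} and has value $\bar e-\bar g$. If $\bar e>E$, add an independent coin to $U$ that replaces $\varepsilon_U$ by $0$ with probability $1-E/\bar e$. The result is feasible, with value $(E/\bar e)(\bar e-\bar g)\ge E-\bar g$. This proves Theorem~\ref{T2}.

\subsection{Sending Quantum Information}
Consider reliable quantum codes of rate $r$. Put $F=RT$, and let $J$ label a decomposition of the state of $FA^n$ into pure states. As before, these are stabilizer states if the encoder is a stabilizer encoder.

By entropy continuity and data processing \cite{Wilde}, we have $2nr-o(n)\le I(R;B^nTM)$ and $nr-o(n)\le-H(R|B^nTM)$. Moreover, $I(R;T)=0$, and $I(R;M|B^nT)\le nR_0$ because $M$ is classical. It follows that
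\begin{align}
2nr-nR_0-o(n)&\le I(R;B^n|T)\le n-H(B^n|FJ),\label{Q1}\\
nr-nR_0-o(n)&\le-H(R|B^nTJ)\le nE-H(F|B^nJ).\label{Q2}
\end{align}

For an antidegradable channel, $H(F|B^nJ)\ge0$. So \eqref{Q2} gives $Q\le R_0+E$, which proves the first claim of Theorem~\ref{T3}(a). Next, $I(R;B^n|T)\le I(F;B^n)\le n(2-H_p)$ by \cite{BSST}. With \eqref{Q1} and the noiseless bound $Q\le1$, this proves (b).

Now add $\nu$ times \eqref{Q2} to \eqref{Q1}, and apply \eqref{I2} for each value of $J$. This yields
\begin{equation}\label{final}
(2+\nu)r\le1-h+(1+\nu)R_0+\nu E .
\end{equation}
With Lemma~\ref{L2}(i), this is the plane \eqref{plane}. That proves (c), and (d) follows from Section~\ref{shape}. If $p_1<\frac12$ and $p_4>0$, then Lemma~\ref{L2}(ii) gives \eqref{final} for all codes, with a finite $\nu$. In this case
\[
r\le R_0+E-\frac{s-1+h}{2+\nu},
\]
which proves the second claim of (a).

\subsection{The Qudit Channel}
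Consider a pure qudit stabilizer input, with isotropic subspace $G\subseteq\FF_d^{2n}$. The state of $A^n$ is maximally mixed on a code space. Two errors move this space to the same space if they differ by an element of $G^\perp$, and to orthogonal spaces otherwise. Hence,
\begin{equation}\label{Ic}
-H(F|B^n)=(n-\dim G)\log d+H(S^n\bmod G^\perp)-H(S^n\bmod G).
\end{equation}
Let $\theta$ apply the map $(k,\ell)\mapsto(bk,\ell)$ at every site. The error in Section~\ref{qudit} is $S^n=\theta S_0^n$, where $S_0\sim p_0$. The map $\theta$ multiplies the symplectic form by the nonzero scalar $b$. So $\theta^{-1}G$ is isotropic, and its complement is $\theta^{-1}(G^\perp)$.

It follows that \eqref{Ic} equals the coherent information of the code $\theta^{-1}G$ on $\mathcal N_0^{\otimes n}$. This is nonpositive, since $\mathcal N_0$ breaks entanglement. Inequality \eqref{Q2} holds in every dimension, and gives $\Qs(R_0,E)\le R_0+E$.

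Finally, every qudit Pauli channel satisfies $\Qs(0,0)\ge\log d-H_p$ \cite{Hamada} and $Q(0,0)\le\log d-\frac12H_p$ \cite{BSST}. If $\Qs(0,0)=0$, then $H_p\ge\log d$, and so $Q(0,0)\le\frac12\log d$. This completes the proof of Theorem~\ref{T4}.

\section{Summary and Discussion}\label{S5}
The relay's rate does not always translate one for one into quantum rate. For the depolarizing channel with $\frac23<q<1$ and no entanglement, each relay bit buys one qubit exactly until the classical capacity is exhausted. Beyond that point, stabilizer codes follow a straight line to the noiseless rate, which they reach at $R_0=H_p$.

Lemmas~\ref{L1} and \ref{L2} have a common explanation. A qubit of a stabilizer state is either maximally entangled with the reference or separable from it. A weakly entangled qubit uses entanglement more efficiently, with gain $\eta$ per ebit instead of $\kappa$, and the lemmas show that long degenerate codes cannot imitate this. The gain can be numerically small. For dephasing with $q_{\mathsf Z}=0.15$, $R_0=0$, and $E=\frac12$, we have $\Cs\approx1.195$, while $\varepsilon=0.11$ achieves $1.202$. Theorem~\ref{T4} rests on a different mechanism: rescaling the bit-flip error changes the capacity, but leaves the stabilizer bound unchanged.

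Our results do not determine $Q(R_0,E)$ for depolarizing noise when $1-h<R_0+2E<H_p$. The case $E=0$ is of particular interest. For $\frac23\le q<1$, we do not know whether an unrestricted code with a classical relay can exceed \eqref{Qst} there.

\end{document}
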